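Claude

*Autonomous unpublished manuscript*

Research article

# The price of Pareto optimality in multiobjective optimization with inexact data

**Abstract:** Methods built on the improvement function deliver weak Pareto optima. We determine what it costs to remove the word "weak". Consider $h$ Lipschitz objectives on a compact convex set in $R^n$, scaled so that none can fall more than 1 below its starting value. We seek a point that is within $\varepsilon$ of the Pareto front and worsens no objective by more than $\tau$. Firstly, the largest tolerable error in values and subgradients has order $\varepsilon\tau/\min\{h,n\}$ for convex objectives and $\varepsilon\tau/h$ for pseudoconvex ones. Secondly, in high dimension, the optimal number of oracle calls for convex objectives has order $(h/\varepsilon\tau)^2$, or $(h/\varepsilon\tau)^{1/2}$ in the smooth case. For fixed $h$ and sufficiently small value errors and relative subgradient errors, a new bundle-type algorithm attains the nonsmooth order on pseudoconvex objectives up to logarithmic factors. These lower bounds assume $h\ge3$, $n\ge4$, small $\varepsilon$ and a Lipschitz constant above an explicit bound. Thirdly, for pseudoconvex objectives with unit Lipschitz constant and diameter, absolute errors $\sigma$ and $\tau=\varepsilon$, the best accuracy attainable uniformly in $h$ and $n$ lies between the orders $1/\log(1/\sigma)$ and $1/\sqrt{\log(1/\sigma)}$. For weak Pareto optimality, accuracy of order $\sigma$ is always attainable.

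**Keywords:** multiobjective nonsmooth optimization; improvement function; proper efficiency; inexact oracle; bundle method; oracle complexity

**Mathematics Subject Classification:** 90C29, 90C26, 90C60, 65K10

## List of symbols

| Symbol | Meaning |
|---|---|
| $F=(f_1,\dots,f_h)$ | vector of objectives |
| $S,\ x^0$ | feasible set and starting point |
| $L,\ D$ | bounds on the Lipschitz constants and on the diameter of $S$ |
| $H$ | improvement function |
| $C(b)$ | the set of $x\in S$ with $F(x)\le b$ |
| $\varepsilon,\ \tau,\ \sigma$ | accuracy, permitted worsening and error level |
| $e_i$ | $i$th coordinate vector |

## 1. Introduction

In many decision problems a design $x^0$ is already in use. One wants to replace it by a design that is about as good in every criterion and leaves no free improvement unused. The second requirement is Pareto optimality. Weak Pareto optimality only excludes improvements of all criteria at once, so a weak Pareto optimum may be wasteful in all criteria but one.

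The improvement function is the standard way of improving a given point without fixing weights. It underlies the multiobjective bundle methods of Kiwiel [1] and of Mäkelä, Karmitsa and Wilppu [2]. Li [3] combined it with the inexact framework of Hare, Sagastizábal and Solodov [4], in which the errors in values and subgradients need not vanish. The goal stated at the end of the analysis in [3] is an approximate global weak Pareto optimum for pseudoconvex objectives.

Complexity results have the same limitation. The upper bounds in [5–7] and the lower bounds in [8] use stationarity measures or merit functions that vanish at every weak Pareto optimum.

With exact optimization, the passage to Pareto optimality is classical. Points with bounded trade-offs are dense in the Pareto front [9, 10], and augmented Tchebycheff functions produce such points [11, 12]. However, a small augmentation term is easily masked by errors, and a sum of pseudoconvex functions need not be pseudoconvex. The setting of [3] therefore raises two questions. How accurate must the data be to locate a Pareto optimum? How much work does it take?

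In this paper we answer both. The table gives the orders in $h,n,\varepsilon$ when $\tau=\varepsilon$.

| | Sufficient for weak Pareto optimality | Optimal for Pareto optimality |
|---|---|---|
| Error level, convex | $\varepsilon$ | $\varepsilon^2/\min\{h,n\}$ |
| Error level, pseudoconvex | $\varepsilon$ | $\varepsilon^2/h$ |
| Calls, nonsmooth convex | $\varepsilon^{-2}$ | $h^2\varepsilon^{-4}$ |
| Calls, smooth convex | $\varepsilon^{-1/2}$ | $h^{1/2}\varepsilon^{-1}$ |
| Calls, pseudoconvex, fixed $h$ | $\varepsilon^{-2}$ | $\varepsilon^{-4}$, up to logarithms |

The lower bounds hold for all randomized algorithms. They require $h\ge3$, $n\ge4$, $\varepsilon\le10^{-4}$ and $LD\ge60\max\{1,\varepsilon\sqrt h\}$. For the second row in low dimension we assume $LD\ge60h$. The first two rows place no limit on the number of calls, and the other rows concern high dimension and sufficiently accurate data. We also show that, for pseudoconvex objectives with $LD=1$ and unrestricted $h$ and $n$, the tolerable absolute error is exponentially small in $1/\varepsilon$.

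Section 2 fixes the problem. Section 3 studies stable Pareto optima and presents the algorithm. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 compares the results with earlier work.

## 2. Preliminaries

Consider the problem

$$\min\ \{f_1(x),\dots,f_h(x)\}\quad\text{s.t. }x\in S. \tag{2.1}$$

Here $S\subset R^n$ is a known compact convex set of diameter at most $D$, and $x^0\in S$ is given. Each $f_i$ is $L$-Lipschitz in the Euclidean norm $|\cdot|$ on $U=\{x:\operatorname{dist}(x,S)<D\}$. Throughout, $\varepsilon,\tau\in(0,1]$, and the scale is fixed by

$$f_i(x^0)-\min_S f_i\le1\quad(i=1,\dots,h),\qquad LD\ge1. \tag{2.2}$$

Vector inequalities are componentwise, and a scalar added to a vector is added to every component.

A point $x\in S$ is a *Pareto optimum* if no $y\in S$ satisfies $F(y)\le F(x)$ and $F(y)\ne F(x)$. It is a *weak Pareto optimum* if no $y\in S$ satisfies $F(y)<F(x)$.

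Let $\partial f$ be the Clarke subdifferential [13]. We call $f$ *pseudoconvex* ($f^o$-pseudoconvex in [2, 3]) if, for $x,y\in U$,

$$f(y)<f(x)\quad\Longrightarrow\quad\langle\xi,y-x\rangle<0\ \text{ for all }\xi\in\partial f(x).$$

Convex functions are pseudoconvex, and so are finite maxima of pseudoconvex functions. A pseudoconvex function has convex sublevel sets. Otherwise some interior point of a segment would have a larger value than both ends, and a subgradient there would have negative products with two opposite directions.

## 3. Model construction and level bundle-type algorithm

### 3.1. Improvement function and available information

The improvement function is

$$H(x,y)=\max_i\{f_i(x)-f_i(y)\}.$$

It satisfies $H(x,z)\le H(x,y)+H(y,z)$. In a move from $x$ to $y$, the largest loss is $H(y,x)$ and the largest gain is $H(x,y)$.

**Definition 3.1.** A point $x\in S$ with $H(x,x^0)\le\tau$ is

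- a *weak $(\varepsilon,\tau)$-solution* if $H(y,x)\ge-\varepsilon$ for all $y\in S$;
- an *$(\varepsilon,\tau)$-solution* if $\|F(x)-F(x^*)\|_\infty\le\varepsilon$ for some Pareto optimum $x^*$;
- a *strong $(\varepsilon,\tau)$-solution* if $H(x,y)\le\varepsilon$ for every $y\in S$ with $H(y,x)\le0$.

The last notion is a form of $\varepsilon$-efficiency [14]. A strong solution is a solution: take for $x^*$ a minimizer of $\sum_if_i$ on $C(F(x))$. A solution is a weak solution by the triangle inequality. We prove the upper bounds for strong solutions and the lower bounds for solutions, so both apply to either notion.

An *oracle of level $\sigma$*, called at $x\in S$, returns numbers $\tilde f_i$ and vectors $g_i$ for all $i$, with

$$|\tilde f_i-f_i(x)|\le\sigma,\qquad |g_i-\xi_i|\le\sigma/D\quad\text{for some }\xi_i\in\partial f_i(x). \tag{3.1}$$

The errors are otherwise arbitrary. The oracle is *relative* if it satisfies the stronger bound

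$$|g_i-\xi_i|\le\frac{\sigma}{LD}\,|\xi_i|. \tag{3.2}$$

An algorithm knows $S$, $x^0$ and the parameters. We say that it *finds* a solution on a class of problems if it does so with probability at least $2/3$, for every problem in the class and every admissible oracle. All algorithms constructed below are deterministic.

Call $x\in S$ *$(\rho,\varepsilon)$-stable* if $H(x,y)\le\varepsilon$ for every $y\in S$ with $H(y,x)\le\rho$. Stable points can be recognized from inexact data. The next two theorems show that they exist. The first bounds the trade-offs in the sense of Geoffrion [10].

**Theorem 3.1.** *Let $\kappa=h$ in general, and let $\kappa=\min\{h,n+1\}$ if the objectives are convex. There is $x\in S$ such that*

$$H(x,x^0)\le\tau,\qquad H(x,y)\le\frac{2\kappa}{\tau}H(y,x)\quad\text{for all }y\in S. \tag{3.3}$$

*Proof.* For $\lambda$ in the unit simplex of $R^h$, put

$$\Phi_\lambda=\sum_i\lambda_if_i+\tau^{-1}H(\cdot,x^0).$$

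Every minimizer $x$ of $\Phi_\lambda$ on $S$ satisfies $H(x,x^0)\le\tau$, by comparison with $x^0$ and (2.2).

Write $t=H(y,x)$ and $e=H(x,y)$. It suffices to find such a minimizer with

$$0\le\frac{(\kappa-1)t-e}{\kappa}+\frac t\tau\quad\text{for all }y\in S. \tag{3.4}$$

Indeed, $e\ge-t$, so (3.4) gives $t\ge0$ and then $e\le2\kappa t/\tau$.

For $\kappa=h$, take equal weights. Then (3.4) follows from $\Phi_\lambda(y)\ge\Phi_\lambda(x)$ and the triangle inequality.

For $\kappa=n+1$, suppose first that the objectives are convex and $C^1$. Put

$$P(x)=\operatorname{conv}\{\nabla f_1(x),\dots,\nabla f_h(x)\},\qquad P_i(x)=\frac{\nabla f_i(x)+nP(x)}{n+1}\subset P(x).$$

Any $n+1$ of the sets $P_i(x)$ contain the mean of the corresponding gradients. By Helly's theorem, all of them have a common point. Hence the set $\Lambda(x)$ of weights $\lambda$ with

$$\sum_j\lambda_j\nabla f_j(x)\in\bigcap_iP_i(x)$$

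is nonempty. It is convex, and the map $\Lambda$ has a closed graph. Kakutani's theorem, applied to $(x,\lambda)\mapsto\operatorname{argmin}_S\Phi_\lambda\times\Lambda(x)$, gives a minimizer $x$ of $\Phi_\lambda$ with $\lambda\in\Lambda(x)$.

Fix $y\in S$ and put $d_j=\langle\nabla f_j(x),y-x\rangle$. Convexity gives $\max_jd_j\le t$ and $d_i\le-e$ for some $i$. Membership in $P_i(x)$ then gives

$$\sum_j\lambda_jd_j\le\frac{nt-e}{n+1}.$$

The derivative of $H(\cdot,x^0)$ at $x$ in the direction $y-x$ is at most $t$, and that of $\Phi_\lambda$ is nonnegative. This proves (3.4).

For nonsmooth convex objectives, apply this argument to mollifications. These are convex near $S$, converge uniformly on $S$, and satisfy the first bound in (2.2) with $1+o(1)$ in place of 1. Any cluster point of the resulting points satisfies (3.3). □

**Theorem 3.2.** *Let the objectives be pseudoconvex, and put $K=\lfloor16(LD/\varepsilon)^2\rfloor+1$. For all $h$ and $n$, there is an $(\varepsilon4^{-K},\varepsilon)$-stable point $x$ with $H(x,x^0)\le\varepsilon$.*

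*Proof.* Suppose there is none. Let $\pi(b)$ be the projection of $x^0$ onto the convex set $C(b)$, and put $\ell_j=\varepsilon4^{-j}$. Starting from $b^0=F(x^0)+\varepsilon$, we construct $b^0\ge b^1\ge\dots\ge b^K$ with $C(b^j-\ell_j)\ne\emptyset$.

Given $b^j$ with $j<K$, put $b'=b^j-\ell_j/2$ and $x=\pi(b')$. Since $H(x,x^0)\le\varepsilon$, this point is not stable. So there are $y\in S$ and an index $i$ with

$$F(y)\le F(x)+\ell_j/4,\qquad f_i(y)<f_i(x)-\varepsilon.$$

Put $b''=F(y)+\ell_j/4$. Both $b'$ and $b''$ are admissible choices for $b^{j+1}$.

The values of $f_i$ at $\pi(b')$ and $\pi(b'')$ differ by more than $\varepsilon/2$. One of these points is therefore at distance at least $\varepsilon/(4L)$ from $\pi(b^j)$. Choose $b^{j+1}$ accordingly. Since $\pi(b^{j+1})\in C(b^j)$, the projection inequality gives

$$|\pi(b^{j+1})-x^0|^2\ge|\pi(b^j)-x^0|^2+\frac{\varepsilon^2}{16L^2}.$$

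After $K$ steps the left side exceeds $D^2$, a contradiction. □

### 3.2. Model construction and direction finding

For pseudoconvex objectives we build a cutting-plane model of the set $C(b)$. The subroutine is a standard projection scheme; compare [15, 16].

**TEST$(b,\rho)$**, where $0<\rho\le1$. Start at any $x\in S$ with an empty bundle, and repeat the following at most $\lfloor16(LD/\rho)^2\rfloor+1$ times.

1. Call the oracle at $x$. If $\tilde f_i\le b_i+3\rho/4$ for all $i$, return $x$.
2. Choose a violated index $i$ and add to the bundle the cut
$$\{y:\langle g_i/|g_i|,y-x\rangle\le-\rho/(4L)\}.$$
Older cuts may be discarded.
3. Replace $x$ by its projection onto the intersection of $S$ with the cuts in the bundle.

Return "empty" if $g_i=0$ in item 2, if the intersection in item 3 is empty, or if the iteration limit is exhausted.

**Lemma 3.1.** *Let the objectives be pseudoconvex and the oracle relative, of level $\sigma\le\rho/8$. Then TEST makes at most $17(LD/\rho)^2$ calls. A returned point lies in $C(b+\rho)$, and the answer "empty" implies $C(b)=\emptyset$.*

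*Proof.* Only the last claim needs proof. Let $y\in C(b)$. In item 2 we have $f_i(x)>b_i+\rho/2$. Thus $f_i<f_i(x)$ on the closed ball of radius $\rho/(2L)$ about $y$, which lies in $U$. Pseudoconvexity gives $\xi_i\ne0$ and

$$\langle\xi_i/|\xi_i|,y-x\rangle\le-\rho/(2L).$$

By (3.2), $g_i\ne0$, and the unit vectors along $g_i$ and $\xi_i$ differ by at most $2\sigma/(LD)$. Hence $y$ satisfies every cut. Each projection moves $x$ by at least $\rho/(4L)$, so it lowers $|x-y|^2$ by at least $\rho^2/(16L^2)$. The iteration limit cannot be exhausted. □

For comparison, we record the cost of weak optimality.

**Proposition 3.1.** *For pseudoconvex objectives and a relative oracle of level $\sigma\le\varepsilon/256$, a weak $(\varepsilon,\tau)$-solution with $F(x)\le F(x^0)$ can be found in $O((LD/\varepsilon)^2)$ calls.*

*Proof.* Let $b$ be the value vector returned at $x^0$, and put $V=\max_i(f_i-b_i)$. Keep a point $\hat x$ and an interval containing both $\min_SV$ and $V(\hat x)$. Initially take $\hat x=x^0$ and $[-2,1]$.

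For an interval with midpoint $t$ and length $l$, TEST$(b+t,l/4)$ reduces the length to at most $3l/4$. Stop when $l\le\varepsilon/8$. The costs are bounded by a geometric series, and $\hat x$ minimizes $H(\cdot,x^0)$ within $\varepsilon/4$.

Output $\hat x$ if the computed value of $H(\hat x,x^0)$ is at most $-\varepsilon/4$, and output $x^0$ otherwise. In both cases the output $x$ has $H(x,x^0)\le0$ and minimizes $H(\cdot,x^0)$ within $\varepsilon$. The triangle inequality finishes the proof. □

### 3.3. A level bundle-type algorithm

The algorithm accepts a small loss in all objectives in exchange for a much larger gain in one. It looks for large gains first.

**A Level Bundle-Type Algorithm (LBTA):**

**Step 0 (Initialization).** Choose an integer $K\ge1$. For $k=0,\dots,K$, put

$$a_k=\frac{1-3^{-k}}{1-3^{-K}},\qquad\delta_k=2\Big(\frac\varepsilon2\Big)^{a_k},\qquad\rho_k=\frac{\tau\delta_k}{4(8h)^k}.$$

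Set $\hat x=x^0$, $b=\tilde F(x^0)+\rho_K$ and $k=1$.

**Step 1 (Trial Point Finding).** For $i=1,\dots,h$, run TEST$(b+\rho_k-\delta_ke_i,\rho_k)$. As soon as one test returns a point $x$, go to Step 2. If all return "empty", go to Step 3.

**Step 2 (Serious Step).** Set $\hat x=x$, replace $b$ by $b+2\rho_k-\delta_ke_i$, and go to Step 1.

**Step 3 (Refinement and Loop).** If $k=K$, output $\hat x$. Otherwise increase $k$ by 1 and go to Step 1.

## 4. Convergence analysis

All constants in $O(\cdot)$ are absolute.

**Theorem 4.1.** *Let the objectives be pseudoconvex and the oracle relative, of level $\sigma\le\varepsilon\tau/(32(8h)^K)$. Then LBTA outputs a strong $(\varepsilon,\tau)$-solution after*

$$O\big(h^2(8h)^{2K}(LD/\tau)^2\,\varepsilon^{-2-2/(3^K-1)}\big) \tag{4.1}$$

*calls. In particular:*

*(i) With $K=1$, it tolerates $\sigma=\varepsilon\tau/(256h)$ and makes $O(h^4(LD)^2\varepsilon^{-3}\tau^{-2})$ calls.*

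*(ii) With $K=\lceil\log_3(2+\log(1/\varepsilon))\rceil$, the number of calls is*

$$O\Big(h^4\Big(\frac{LD}{\varepsilon\tau}\Big)^2\big(2+\log(1/\varepsilon)\big)^{2\log_3(8h)}\Big).$$

*Proof.* We have $\delta_0=2$, $\delta_K=\varepsilon$, $\rho_0=\tau/2$ and $\sigma\le\rho_K/8$. Lemma 3.1 therefore applies to every test, and $F(\hat x)\le b$ holds throughout.

Let $b^0$ be the initial vector and $b^k$ the vector at the end of stage $k$. We prove by induction that stage $k$ terminates and that

$$F(y)\ge b^k-\delta_k\quad\text{for all }y\in C(b^k+\rho_k). \tag{4.2}$$

For $k=0$ this follows from (2.2).

For $k\ge1$, put $R=h\delta_{k-1}/\delta_k\ge1$, so that $\rho_k=\rho_{k-1}/(8R)$. Suppose stage $k$ has made $s\le3R$ serious steps, $s_i$ of them with index $i$. Then

$$F(\hat x)\le b=b^{k-1}+2s\rho_k-\delta_k\sum_is_ie_i\le b^{k-1}+\tfrac34\rho_{k-1}. \tag{4.3}$$

By (4.2) for stage $k-1$, we get $b\ge b^{k-1}-\delta_{k-1}$. Thus

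$$\delta_ks_i\le\delta_{k-1}+\rho_{k-1}\le2\delta_{k-1}$$

for all $i$, and so $s\le2R$. Since $(2R,3R]$ contains an integer, the stage makes at most $2R$ serious steps. It ends with $h$ answers "empty", and these give (4.2).

By (4.3), $b^k+\rho_k\le b^{k-1}+\rho_{k-1}$. The output therefore satisfies

$$F(\hat x)\le b^0+\rho_0\le F(x^0)+\tau.$$

If $F(y)\le F(\hat x)$, then (4.2) gives $F(y)\ge b^K-\varepsilon\ge F(\hat x)-\varepsilon$. So $\hat x$ is a strong solution.

Stage $k$ runs at most $3hR$ tests, at a total cost of

$$O\big(h^2(8h)^{2k}(LD/\tau)^2\,\delta_{k-1}/\delta_k^3\big).$$

Since $3a_k-a_{k-1}=2+2/(3^K-1)$, summation gives (4.1). In case (ii), $3^K-1\ge\log(1/\varepsilon)$, so $\varepsilon^{-2/(3^K-1)}\le e^2$. □

**Remark 4.1.** Suppose there is also an inexactly evaluated pseudoconvex constraint $c(x)\le0$, with $c(x^0)\le0$. Treat $\max\{c,0\}$ as one more objective. The proof of Lemma 3.1 uses its subgradients only where $c>0$, so an oracle for $c$ suffices. The output has $c(\hat x)\le\tau$, and every feasible $y$ with $F(y)\le F(\hat x)$ has $F(y)\ge F(\hat x)-\varepsilon$.

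For convex objectives, the augmented Tchebycheff function of [11, 12] is available. Let $\beta\in(0,\infty]$ bound the Lipschitz constants of the gradients, where $\beta=\infty$ means that no smoothness is assumed. Put

$$Q=\min\Big\{\Big(\frac{hLD}{\varepsilon\tau}\Big)^2,\ \Big(\frac{h\beta D^2}{\varepsilon\tau}\Big)^{1/2}\Big\}. \tag{4.4}$$

**Theorem 4.2.** *For convex objectives, a strong $(\varepsilon,\tau)$-solution can be found in $O(1+Q)$ calls to an exact oracle. It can also be found in $O((hLD/(\varepsilon\tau))^2)$ calls to an oracle of level $\sigma\le\varepsilon\tau/(22h)$.*

*Proof.* Put $\Phi=h^{-1}\sum_jf_j+(2/\tau)H(\cdot,x^0)$, and suppose $\Phi(x)\le\min_S\Phi+\varepsilon/h$. Comparison with $x^0$ gives $H(x,x^0)\le\tau$. If $H(y,x)\le0$, then $\Phi(y)\le\Phi(x)-H(x,y)/h$, so $H(x,y)\le\varepsilon$. It therefore suffices to minimize $\Phi$ within $\varepsilon/h$.

At a point $x$, let $i$ maximize $\tilde f_i(x)-\tilde f_i(x^0)$, and put $g=h^{-1}\sum_jg_j+(2/\tau)g_i$. By (3.1),

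$$|g|\le6L/\tau,\qquad\Phi(y)\ge\Phi(x)+\langle g,y-x\rangle-11\sigma/\tau\quad(y\in S).$$

The average of $T$ projected subgradient iterates with step size $D\tau/(6L\sqrt T)$ thus has error at most $6LD/(\tau\sqrt T)+11\sigma/\tau$. This proves the nonsmooth bound.

For $\beta<\infty$ and exact data, we use the accelerated minimax method [17] in the form of [18]. Let $m(\cdot;y)$ be obtained from $\Phi$ by linearizing every $f_i$ at $y$. With $B=3\beta/\tau$,

$$m(z;y)\le\Phi(z)\le m(z;y)+\tfrac B2|z-y|^2.$$

Put $z^0=x^0$ and $\theta_k=2/(k+2)$, and iterate

$$\begin{aligned}
y^k&=(1-\theta_k)x^k+\theta_kz^k,\\
z^{k+1}&=\operatorname{argmin}_{z\in S}\big\{m(z;y^k)+\tfrac{B\theta_k}2|z-z^k|^2\big\},\\
x^{k+1}&=(1-\theta_k)x^k+\theta_kz^{k+1}.
\end{aligned}$$

Let $x^*$ minimize $\Phi$, and put $E_k=\Phi(x^k)-\Phi(x^*)$. Convexity of $m$ and strong convexity of the subproblem give

$$E_{k+1}\le(1-\theta_k)E_k+\tfrac{B\theta_k^2}2\big(|x^*-z^k|^2-|x^*-z^{k+1}|^2\big).$$

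Dividing by $\theta_k^2$ and summing yields $E_k\le2BD^2/(k+1)^2$ for $k\ge1$. □

We now drop the limit on the number of calls and ask only how much error can be tolerated.

**Theorem 4.3.** *Finitely many values from an oracle of level $\sigma$ suffice to find a strong $(\varepsilon,\tau)$-solution in each of the following cases:*

*(i) $\sigma\le\varepsilon\tau/(64h)$;*

*(ii) the objectives are convex and $\sigma\le\varepsilon\tau/(64\min\{h,n+1\})$;*

*(iii) the objectives are pseudoconvex, $\tau=\varepsilon$ and $\sigma\le\varepsilon\,4^{-64(LD/\varepsilon)^2-3}$.*

*Proof.* Let $\alpha$ be the stated bound on $\sigma$, so that $\alpha\le\min\{\varepsilon,\tau\}/16$. Apply Theorem 3.1 with $\tau/2$, or Theorem 3.2 with $\varepsilon/2$. This gives an $(8\alpha,\varepsilon/2)$-stable point $\bar x$ with $H(\bar x,x^0)\le\tau/2$.

Call the oracle on a finite $(\alpha/L)$-net $X\subset S$ containing $x^0$. The computed improvement function $\tilde H$ is within $2\alpha$ of $H$. Output any $x\in X$ such that $\tilde H(x,x^0)\le\tau/2+3\alpha$ and

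$$\tilde H(y,x)\le3\alpha\ \Longrightarrow\ \tilde H(x,y)\le\varepsilon/2+3\alpha\qquad(y\in X).$$

A net point nearest to $\bar x$ qualifies, because the premise then gives $H(y,\bar x)\le6\alpha$.

Any qualifying $x$ has $H(x,x^0)\le\tau/2+5\alpha\le\tau$. Suppose $y'\in S$ and $H(y',x)\le0$. A net point nearest to $y'$ satisfies the premise, so $H(x,y')\le\varepsilon/2+6\alpha\le\varepsilon$. □

**Remark 4.2.** Minimizing $\tilde H(\cdot,x^0)$ over a fine net gives a weak $(\varepsilon,\varepsilon)$-solution whenever $\sigma\le\varepsilon/5$, for arbitrary objectives. For smooth convex objectives, the accelerated method applied to $H(\cdot,x^0)$ gives one in $O(1+\sqrt{\beta D^2/\varepsilon})$ exact calls.

## 5. Lower bounds

In this section $h\ge3$ and $\varepsilon\le10^{-4}$. Each proof gives several problems that the oracle does not distinguish, but whose Pareto fronts are well separated.

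Rescaling the variables preserves $LD$, $\beta D^2$ and $\sigma$, so we take $D=3$ and write $L=2\ell$. Surplus variables are fixed at zero, and surplus objectives are duplicates. Objectives are numbered from 0.

### 5.1. A family of problems

Let $1\le m\le(h-1)/2$, and put

$$\gamma=320\,\varepsilon\tau/m.$$

The variables are $(u,z/\sqrt m,p,w)$, where

$$0\le u\le\tfrac12,\qquad z\in[0,1]^m,\ \sum_jz_j=\frac m8,\qquad p\in R^m_+,\ \sum_jp_j\le1,\qquad w\in W.$$

Here $W$ is a compact convex set of diameter at most 2 that contains 0. The squared diameter of $S$ is at most $\frac14+\frac14+2+4<9$. The starting point has $u=0$, $z_j=1/8$, $p=0$ and $w=0$.

For $k=0,\dots,m$, problem $k$ has the objectives

$$f_0=8\tau u+\psi_k(w,p),\qquad f_j=-u-8\varepsilon z_j,\qquad f_{m+j}=f_j+5\varepsilon p_j\quad(j=1,\dots,m). \tag{5.1}$$

With the convention $p_0=0$, we require that there are constants $c_k$ such that

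$$\min_{w\in W}\psi_k(w,p)=c_k-\gamma p_k,\qquad\psi_k(0,0)-\min_{w,p}\psi_k\le3\gamma. \tag{5.2}$$

Then the first bound in (2.2) holds. If $LD\ge60\max\{1,\varepsilon\sqrt h\}$, then $\ell\ge10\max\{1,\varepsilon\sqrt h\}$, and $f_1,\dots,f_{2m}$ are $\ell$-Lipschitz.

In problem $k\ge1$, a saving of size $\gamma$ in $f_0$ is enough to pay for a gain of order $\varepsilon$ in $f_k$. The next lemma makes this precise.

**Lemma 5.1.** *Choose problem 0 with probability $1/2$, and each other problem with probability $1/(2m)$. Every fixed $x\in S$ fails to be an $(\varepsilon,\tau)$-solution with probability at least $3/8$.*

*Proof.* At a Pareto optimum of problem $k$, the variable $w$ minimizes $\psi_k(\cdot,p)$. We may thus eliminate $w$ and write $f_0=8\tau u+c_k-\gamma p_k$. A Pareto optimum has $p_j=0$ for $j\ne k$, since lowering $p_j$ improves $f_{m+j}$ at no cost.

Suppose that $k\ge1$ and that a Pareto optimum has $u<1/2$, $z_k<1$ and $p_k<1$. For small $d>0$, the point

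$$u'=u+8\varepsilon d,\qquad z'=(1-d)z+\frac{dm}8e_k,\qquad p'=p+\frac{dm}5e_k$$

is feasible. None of $f_1,\dots,f_m$ increases, and $f_k$ falls by at least $\varepsilon dm$. Hence none of $f_{m+1},\dots,f_{2m}$ increases. The change in $f_0$ is $64\varepsilon\tau d-\gamma dm/5=0$. This contradicts optimality. So the Pareto optima of problem $k\ge1$ satisfy

$$u<1/2\ \text{ and }\ z_k<1\quad\Longrightarrow\quad p_k=1. \tag{5.3}$$

If $x$ does not solve problem 0, we are done. Otherwise $8\tau u\le\tau+3\gamma$, so $u\le1/4$. Comparing $f_{m+j}-f_j$ with its value at a Pareto optimum of problem 0 gives $p_j\le2/5$ for all $j$.

Suppose that $x$ also solves a problem $k\ge1$ with $z_k\le1/2$, and let $x^*$ be the corresponding Pareto optimum. Averaging $f_1,\dots,f_m$ gives $|u^*-u|\le\varepsilon$. Then $f_k$ gives $|z_k^*-z_k|\le1/4$. By (5.3), $p_k^*=1$, and therefore $p_k\ge3/5$, a contradiction.

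At least $3m/4$ indices have $z_k\le1/2$, which proves the lemma. □

### 5.2. Admissible errors

**Theorem 5.1.** *In each of the following cases there is a set $S\subset R^n$ on which no algorithm finds $(\varepsilon,\tau)$-solutions from a relative oracle of level $\sigma$, however many calls it makes:*

*(i) the objectives are affine, $n\ge4$, $LD\ge60\max\{1,\varepsilon\sqrt h\}$ and $\sigma\ge10^4\varepsilon\tau/\min\{h,n\}$;*

*(ii) the objectives are pseudoconvex, $n\ge3$, $LD\ge60h$ and $\sigma\ge10^4\varepsilon\tau/h$.*

*Proof.* (i) Take

$$m=\min\{\lfloor(h-1)/2\rfloor,\lfloor(n-2)/2\rfloor\}\ge\min\{h,n\}/5,$$

with $W=[0,1]$ and $\psi_k=\ell w-\gamma p_k$. Then (5.2) holds and $\ell\le|\nabla f_0|\le L$.

The values and gradients in problem $k$ differ from those in problem 0 by at most $\gamma$. The exact oracle of problem 0 is therefore a relative oracle of level $6\gamma\le\sigma$ for every problem. With this oracle, the distribution of the output does not depend on $k$. By Lemma 5.1, the algorithm fails on some problem with probability at least $3/8>1/3$.

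(ii) Take $m=\lfloor(h-1)/2\rfloor$ and $a=20\varepsilon/m$. For $j=1,\dots,m$, let $\phi_j:R\to R$ be continuous and piecewise linear, with $\phi_j(0)=0$. Its slope is $(m+1)/4$ on the intervals $[ia,(i+1)a]$ with $i\equiv j\pmod m$, and $1/4$ elsewhere. Then $\phi_j(1)\le1$. Every interval of length $2a$ contains an interval $[ia,(i+1)a]$, so

$$\max_j\{\phi_j(u)-\phi_j(u-2a)\}\ge5\varepsilon\quad\text{for all }u. \tag{5.4}$$

Let $S=[0,1]^3$, with variables $(u,p,w)$ and $x^0=0$. For $\omega\in\{0,1\}$, put

$$f_0=8\tau(u-2a\omega p)+\ell w,\qquad f_j=-\phi_j(u),\qquad f_{m+j}=-\phi_j(u-2ap).$$

These functions are pseudoconvex and $L$-Lipschitz, and they satisfy (2.2). Since $16a\tau=\gamma$, the two problems share a relative oracle of level $6\gamma\le\sigma$.

For $\omega=0$, every Pareto optimum has $p=0$. So every solution has $f_{m+j}-f_j\le2\varepsilon$ for all $j$.

For $\omega=1$, every Pareto optimum with $u<1$ has $p=1$. Otherwise a small step along $(2a,1,0)$ would improve it. A solution has $u\le1/8+2a\le1/4$, and its nearby Pareto optimum has $u^*\le u+4\varepsilon<1$. By (5.4), the solution has $f_{m+j}-f_j\ge3\varepsilon$ for some $j$.

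No point solves both problems, so the algorithm fails on one of them with probability at least $1/2$. □

**Remark 5.1.** Fix any $\sigma>0$ and take $\tau$ small in (i). It follows that no method whose output satisfies $F(x)\le F(x^0)$ can guarantee distance $10^{-4}$ from the Pareto front, even for three affine objectives in $R^4$. The small losses that LBTA accepts are therefore necessary. By Proposition 3.1, weak optimality needs none.

### 5.3. Number of oracle calls

**Theorem 5.2.** *Let $LD\ge60\max\{1,\varepsilon\sqrt h\}$ and $\beta\in(0,\infty]$, and define $Q$ by (4.4). There is a set $S$, in a dimension polynomial in $h$ and $Q$, with the following property. Every algorithm that finds $(\varepsilon,\tau)$-solutions for convex objectives with smoothness bound $\beta$ needs at least $\lfloor cQ\rfloor$ calls to an exact oracle in the worst case. Here $c>0$ is an absolute constant.*

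*Proof.* We hide the saving in (5.2) behind a smoothed, randomized Nemirovski function; compare [19–21]. Take $m=\lfloor(h-1)/2\rfloor\ge h/4$ and

$$T=\Big\lfloor\min\Big\{\Big(\frac{\ell}{2\gamma}\Big)^2,\Big(\frac\beta{128\gamma}\Big)^{1/2}\Big\}\Big\rfloor\ge\lfloor cQ\rfloor.$$

We may assume $T\ge1$, and we show that $T$ calls do not suffice. Put

$$\lambda=2\gamma\sqrt T,\qquad r=\frac1{64T^{3/2}},\qquad\mu=\frac r\lambda,\qquad d=\lceil2r^{-2}\log(20T^2)\rceil.$$

Let $W$ be the unit ball of $(R^d)^T$, and write $w=(w_1,\dots,w_T)$. Draw $v_1,\dots,v_T$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Define

$$\varphi_t(w)=\lambda\max_{1\le j\le t}\{\langle v_j,w_j\rangle-8jr\},\qquad\Psi_k(w,p)=\max\{\varphi_T(w),-\gamma-\gamma p_k\}.$$

Let $\psi_k$ be the Moreau envelope

$$\psi_k(q)=\min_{q'}\{\Psi_k(q')+|q'-q|^2/(2\mu)\},\qquad q=(w,p),$$

where the minimum is over the whole space. It is convex and $\lambda$-Lipschitz, with $\lambda\le\ell$. Its gradient has Lipschitz constant at most $1/\mu=128\gamma T^2\le\beta$. The minimum is attained within distance $r$ of $q$.

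We check (5.2). The function $\psi_k$ is at least the envelope of the affine piece $-\gamma-\gamma p_k$. That envelope is $c_k-\gamma p_k$, where $c_0=-\gamma$ and $c_k=-\gamma-\mu\gamma^2/2$ for $k\ge1$.

Put $w^*=-(v_1,\dots,v_T)/\sqrt T$, so that $\varphi_T(w^*)=-2\gamma-8r\lambda$. Since $\mu\gamma^2\le r\lambda$, the affine piece is the larger one at $q'=(w^*,p+\mu\gamma e_k)$, where $e_0=0$. Hence $\psi_k(w^*,p)=c_k-\gamma p_k$. Also $\psi_k(0,0)\le0$ and $\psi_k\ge-3\gamma$ on $S$. So (5.2) holds.

Now simulate the algorithm, answering call $t$ as if $\psi_k$ were the envelope of $\varphi_t$. The $w$-part $w^t$ of that call is independent of $v_t,\dots,v_T$. By Hoeffding's inequality, the event

$$|\langle v_j,w_j^t\rangle|\le r\quad\text{for all }t\le j\le T \tag{5.5}$$

has probability at least $1-2T^2e^{-dr^2/2}\ge9/10$.

On this event, consider any point within distance $2r$ of the $(w,p)$-part of call $t$. There:

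- piece $t$ of $\varphi_T$ is at least $-\lambda(3+8t)r\ge-11\gamma/32$;
- every later piece is at most $-\lambda(5+8t)r$;
- the affine piece is at most $-\gamma+2r\gamma\le-31\gamma/32$.

Thus $\Psi_k=\varphi_t$ on this ball, and their envelopes agree near the call. So on the event (5.5), the simulation coincides with the true run on every problem $k$. By Lemma 5.1, the average failure probability is at least $\frac9{10}\cdot\frac38>\frac13$. □

### 5.4. Arbitrarily many objectives

**Theorem 5.3.** *Let $LD=1$ and $\sigma\ge2^{-1/(600\varepsilon)}$. There are $h$, $n$ and $S$ for which no algorithm finds $(\varepsilon,\varepsilon)$-solutions for pseudoconvex objectives from an oracle (3.1) of level $\sigma$.*

*Proof.* Put $J=\lfloor1/(600\varepsilon)\rfloor\ge16$, $N=2^J$ and $\delta=16\varepsilon/N\le\sigma$.

We use the standard dyadic representation of threshold functions. Index the coordinates by the dyadic intervals of $\{0,\dots,N-1\}$. Let $v_t$ be $J^{-1/2}$ times the indicator vector of the intervals containing $t$. Then $X=\operatorname{conv}\{v_0,\dots,v_{N-1}\}$ has diameter at most $\sqrt2$.

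For $1\le k<N$, the set $\{k,\dots,N-1\}$ is a disjoint union of at most $J$ dyadic intervals. So there is a linear form $y_k$ of norm at most $J$ with $y_k(v_t)=1$ for $t\ge k$ and $y_k(v_t)=0$ otherwise. The map $(y_k)_k$ sends $X$ onto the set of nonincreasing sequences in $[0,1]$.

Define

$$\chi(y)=\begin{cases}2N(y-\frac12),&y\le\frac12,\\ \log\big(1+2N(y-\frac12)\big),&y\ge\frac12,\end{cases}\qquad G(x)=\max\Big\{e^{N/2},\max_ke^{k+\chi(y_k(x))}\Big\}.$$

Since $e^\chi$ is convex, so is $G$. Moreover, $\log G$ is $2NJ$-Lipschitz.

Take $S=X\times X\times[-1,1]$, with variables $(x,z,w)$ and starting point $(v_0,v_0,0)$. For $\omega=\pm1$, put

$$A(w)=\sqrt{(7-w)(5+\omega w)},\qquad B(w)=\sqrt{(7+w)(5+\omega w)},$$

and use the objectives

$$f_0=\delta\log\max\Big\{\frac{G(x)}{A(w)},\frac{G(z)}{B(w)}\Big\},\qquad f_k=-200\varepsilon y_k(x),\qquad\bar f_k=-200\varepsilon y_k(z).$$

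All are $\frac13$-Lipschitz on $U$, where $|w|<4$. Thus $LD=1$ and (2.2) holds.

The functions $A$ and $B$ are positive and concave there. The Clarke derivative of $\log(G/A)$ at $(x,w)$ towards $(x',w')$ is at most

$$\frac{G(x')}{G(x)}-\frac{A(w')}{A(w)},$$

which is negative if $G(x')/A(w')<G(x)/A(w)$. The same holds for $B$, so $f_0$ is pseudoconvex.

The sign $\omega$ enters $f_0$ only through the smooth additive term $-\frac\delta2\log(5+\omega w)$. Replacing this term by $-\frac\delta2\log5$ gives one oracle of level $\delta$ for both problems.

Let $\omega=1$. Consider a Pareto optimum whose objective vector is within $\varepsilon$ of that of a solution, and write $f_0=\delta t$ there. Its value of $f_0$ exceeds the starting value by at most $2\varepsilon$, so

$$N/2-\log\sqrt{48}\le t\le5N/8-\log\sqrt{35}. \tag{5.6}$$

Put $Y(s)=\min\{1,\chi^{-1}(s)\}$. On $S$, the inequality $f_0\le\delta t$ holds exactly when $t+\log\min\{A(w),B(w)\}\ge N/2$ and, for all $k$,

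$$y_k(x)\le Y(t-k+\log A(w)),\qquad y_k(z)\le Y(t-k+\log B(w)).$$

On $[-1,1]$, both $A$ and $B$ are largest at $w=1$, where they equal $6$ and $\sqrt{48}$. At $w=1$ the upper bounds above lie in $[0,1]$ and are nonincreasing in $k$, so they can all be attained together. Pareto optimality therefore forces

$$y_k(x)=Y(t-k+\log6),\qquad y_k(z)=Y(t-k+\log\sqrt{48}).$$

In particular, $f_k\ge\bar f_k$ for all $k$. By (5.6), some $k\in\{1,\dots,N-1\}$ has $t-k+\log\sqrt{48}\in(\log N-1,\log N]$. For this $k$,

$$y_k(z)-y_k(x)\ge\frac{1-\sqrt{3/4}}{2e}>\frac1{50},$$

so $f_k-\bar f_k>4\varepsilon$. Thus every solution for $\omega=1$ has $f_k-\bar f_k>2\varepsilon$ for some $k$.

The map $(x,z,w)\mapsto(z,x,-w)$ exchanges the two problems. So every solution for $\omega=-1$ has $f_k-\bar f_k\le2\varepsilon$ for all $k$. No point solves both problems, and the algorithm fails on one of them with probability at least $1/2$. □

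## 6. Conclusions

Pareto optimality is provably harder to reach than weak Pareto optimality. Take $\tau=\varepsilon$, within the ranges of Theorem 5.1. Errors of size $\sigma$ then limit the accuracy to order $\sqrt{\min\{h,n\}\sigma}$ for convex objectives and $\sqrt{h\sigma}$ for pseudoconvex ones, and these orders are attained. For convex objectives, Theorems 4.2 and 5.2 determine the number of calls in high dimension up to an absolute constant. For the pseudoconvex objectives of [2, 3] and a relative oracle, LBTA with $K=1$ tolerates errors of the optimal order with polynomially many calls. With more stages and correspondingly smaller errors, its number of calls is optimal up to logarithms for fixed $h$.

Several ingredients come from earlier work. The case $\kappa=h$ of Theorem 3.1, and Theorem 4.2, quantify the augmentation idea of [11, 12]. The common point in the proof of Theorem 3.1 is the one given by the Minkowski–Radon theorem [22]. TEST plays the role of the gap problem of Papadimitriou and Yannakakis [23], whose approximate Pareto sets cover the front but need not consist of points close to it. A related obstruction for two lexicographically ordered objectives appears in [24]. To our knowledge, the lower bounds, the trade-off bound in terms of $n$, Theorem 3.2 and the multistage algorithm are new.

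Some questions remain open. We reach the error level $\varepsilon\tau/n$ only by exhaustive search. The optimal dependence on $h$ of the number of calls for pseudoconvex objectives is unknown. Finally, Theorems 4.3(iii) and 5.3 leave a gap between the exponents $1/\varepsilon$ and $1/\varepsilon^2$, and the latter theorem does not cover convex objectives or relative oracles.
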